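# Conformal Contraction without Exchangeable References: Long-Horizon Certificates from Short Dithered Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal contraction bounds the tracking error of a nonlinear system with unknown smooth uncertainty, provided that the test trajectory is exchangeable with calibration trajectories of the same length. We remove this requirement for a sampled version of the controller with an arbitrarily small input dither. One set of rollouts, each one sampling period long, gives an exponential tracking bound for every finite horizon and every reference whose tube stays in the sampled region. The reference may be planned from the same data, and the data bound the failure probability. We need uniformly random resets, exact continuous-time state records, and a known bound on the density of the initial state. We need no process noise and no bound on the uncertainty or its derivatives. If the rollouts stay in a compact set on which the plant satisfies the strong accessibility rank condition, then $O(T/\alpha)$ of them certify the horizon $T$ at level $\alpha$. On a three-dimensional example this order is necessary for the dithered controller, while the undithered controller needs exponentially many rollouts in $T$. The constants are large, and no efficient implementation is claimed.

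## I. Introduction

A tracking certificate for an uncertain system is most useful when a planner can rely on it for whichever reference it selects. Contraction theory [2]–[4] gives such a certificate when the uncertainty has a known bound. Wei, Ornik, and Tsukamoto [1] replace that bound by a conformal quantile [5], and so obtain finite-time incremental exponential boundedness (IEB) for an arbitrary smooth uncertainty. Their theorem averages over references drawn like those used in calibration, and it ends at the calibration horizon. It does not cover a prescribed reference, a reference optimized against the calibrated tube, or a longer mission.

Existing ways around this restriction need further information about the plant. Chou, Ozay, and Berenson [7] use a Lipschitz constant of the model error. D'Silva and Tsukamoto [8] assume a bound on the total variation between calibration and test scores. Mirzaeedodangeh et al. [9] transfer certificates between policies through Lipschitz constants, with a factor exponential in the horizon. Online calibration [10] avoids such information, but its guarantee is a long-run one.

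The closest result is that of Nazeri, Soudjani, and Abate [11], who certify all admissible controllers of a discrete-time system from one-step samples. They require an additive disturbance on the whole state, with a known bound on its density. Their dynamics may be discontinuous, but their hypothesis excludes the deterministic plants of [1]. Injecting noise through the input is a natural substitute (compare [12]). However, this noise reaches the state through the unknown dynamics, which may compress it by an unknown amount.

We show that this compression can itself be calibrated, from state records alone. The contributions are as follows.

1. We construct a *spread score*: a function of one dithered rollout that bounds the density of its end state, for every smooth plant (Lemma 3). It is bounded under a rank condition whose order and constants need not be known (Lemma 4).
2. We generalize [1, Thm. 1], for i.i.d. data, from one time window to any number of them (Theorem 1). With a sampled, dithered controller and an initial state of bounded density, this covers every reference whose tube stays in the sampled region. Under the rank condition, $O(T/\alpha)$ short rollouts suffice (Theorem 2).
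3. On an example, we prove that any certification method needs $\Omega(T/\alpha)$ rollouts for this controller, even for one reference. For the controller of [1], certifying a square of constant references needs $\Omega(e^{T})$ rollouts (Theorem 3).

The step from a density bound to a bound for all controllers is the one used in [11]. Comparing a random variable with short-time approximations at successive scales follows Fournier and Printems [13] and Bally and Caramellino [14]. The new step is to turn that comparison into an observable score that is valid without any bound on the coefficients.

*Notation.* We write $\|\cdot\|$ for the Euclidean and induced norms, and $\mathrm{vol}$ for Lebesgue measure. Inequalities between measures hold on all Borel sets. Smooth means $C^\infty$, and $\sin$ acts componentwise.

## II. Preliminaries and Problem Formulation

### A. Contraction Theory

As in [1], the plant is

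$$\dot x=F(x,u):=f(x)+B(x)u+\zeta(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

where $f,B$ are smooth and known, and $\zeta$ is smooth and unknown. A *reference* is a solution $(\bar x,\bar u)$ of (1) with $\zeta=0$ and $\bar u$ piecewise continuous.

Let $M$ be a smooth metric with $\underline mI\preceq M\preceq\overline mI$ and $\underline m>0$, and let $d$ be its Riemannian distance. A feedback $u_c$ is *contracting* with rate $\lambda>0$ if, for each $(x,t)$, some minimizing geodesic $\gamma:[0,1]\to\mathbb R^n$ from $\bar x(t)$ to $x$ satisfies

$$\gamma'(1)^\top M(x)\big(f(x)+B(x)u_c(x,t)\big)-\gamma'(0)^\top M(\bar x)\dot{\bar x}\le-\lambda\, d(x,\bar x)^2. \tag{2}$$

This is the constraint that defines the nominal feedback of [1]. It is feasible when $M$ is a control contraction metric [3], [4]. The residual of a curve $x(t)$ is $R(t)=\dot x-f(x)-B(x)u_c(x,t)$.

**Lemma 1** ([1], [4]). *If $x$ is Lipschitz and $\|R\|\le\bar R$ almost everywhere on $[0,t]$, then*

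$$d(x(t),\bar x(t))\le d(x(0),\bar x(0))e^{-\lambda t}+\frac{\sqrt{\overline m}\,\bar R}{\lambda}(1-e^{-\lambda t}).$$

*Proof.* The distance $d$ is Lipschitz in time. The first variation formula and (2) give $d\,\dot d\le-\lambda d^2+\sqrt{\overline m}\bar R\,d$ almost everywhere. Also $\dot d=0$ almost everywhere on $\{d=0\}$. Hence $\dot d\le-\lambda d+\sqrt{\overline m}\bar R$ almost everywhere, and we integrate. ∎

### B. Conformal Prediction

**Lemma 2** ([5], [6]). *Let $S,S_1,\dots,S_N$ be i.i.d. in $[0,\infty]$. Let $\hat S$ be the $j$-th largest of $S_1,\dots,S_N$, and let $p=\Pr[S>\hat S\mid S_1,\dots,S_N]$. Then $\mathbb Ep\le j/(N+1)$. If $j=1$, then $\Pr[p>t]\le e^{-Nt}$ for all $t\ge0$.*

### C. Accessibility and Smoothing

For fixed $u$ and a multi-index $\ell$, regard $F^\ell=\partial_u^\ell F(\cdot,u)$ as a vector field on $\mathbb R^n$.

**Definition 1** (Rank condition). The plant satisfies the *rank condition* at $(x,u)$ if the fields $F^\ell$ with $\ell\neq0$, together with all iterated Lie brackets of two or more fields $F^\ell$ (now allowing $\ell=0$), span $\mathbb R^n$ at $x$.

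For control-affine plants this is the strong accessibility rank condition [15], and for linear plants it is controllability. It allows underactuation and unmatched uncertainty.

We use the following estimate of Kusuoka and Stroock. It is the standard consequence of their bound on the Malliavin matrix [16, Thm. 2.17] and integration by parts.

**Fact 1.** *Let $V_0,\dots,V_m$ be smooth vector fields, bounded with all their derivatives. Let $dZ=V_0(Z)dt+\sum_{i\geq1}V_i(Z)\circ d\theta_i$ with $Z_0=z$, where $\theta$ is a Brownian motion. Suppose that $\sum_V\langle V(z),\omega\rangle^2\ge c\|\omega\|^2$ for all $\omega$, where $c>0$ and $V$ ranges over $V_1,\dots,V_m$ and the brackets of $V_0,\dots,V_m$ of lengths $2$ to $l$. Then for every $p$ there are $C,\eta>0$ such that*

$$|\mathbb Ee^{\mathrm i\langle\omega,Z_t\rangle}|\le Ct^{-\eta}(1+\|\omega\|)^{-p},\qquad0<t\le1.$$

*They depend only on $p,l,c$, the dimensions, and the bounds on the fields and their derivatives.*

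### D. Problem Formulation

**Problem.** Given short rollouts of (1), certify an exponential tracking bound on $[0,T]$, where the horizon, the reference, and the contracting feedback may all be chosen after calibration. The certificate must be valid for every smooth $\zeta$.

## III. Control Design and Uncertainty Quantification

### A. Sampled Control with Dither

Divide time into windows $[t_k,t_{k+1})$, where $t_k=kh$, and write $x_k=x(t_k)$. At $t_k$ the controller selects a *command* $v_k$ in a standard Borel space $\mathcal V$. A fixed causal *window rule* then produces the input. It may use the command, the states seen in this window, and a fresh standard Brownian motion $\theta$ in $\mathbb R^m$. We consider only rules that determine a unique maximal solution.

The *record* of a window is $(v,\theta,x(\cdot))$, with time counted from the start of the window. Its law from the state $x$ and command $v$ is denoted by $P_{x,v}$. A *score* is a Borel function of the record, with values in $[0,\infty]$, that does not depend on $\zeta$. It equals $\infty$ if the solution does not exist on all of $[0,h]$.

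Our main example is the *dithered rule*

$$u(t)=g(x(0),v)+a\sin\theta(t/h),\qquad v\in\mathbb R^m. \tag{3}$$

The amplitude $a>0$ is arbitrary. The map $g$ is any Borel compensation map fixed before calibration. For an uncertainty predictor $\hat\zeta$, one may take $g(x,v)=v-B(x)^\dagger\hat\zeta(x,v)$, or further iterates of $u\mapsto v-B(x)^\dagger\hat\zeta(x,u)$.

The residual score of this rule is

$$s=\sup_{t\in[0,h]}\|\dot x-f(x)-B(x)v\|=\sup_{t\in[0,h]}\|\zeta(x,u)+B(x)(u-v)\|. \tag{4}$$

To track a reference, we use the commands

$$v_k=\operatorname{sat}u_c(x_k,t_k)+\xi_k. \tag{5}$$

Here $\operatorname{sat}$ is the projection onto a compact box $\mathcal U$, and $\xi_k$ is a fresh uniform sample from $[-a,a]^m$. Thus $\mathcal V=\mathcal U+[-a,a]^m$.

### B. Quantifying the Spread of the State

Calibrating $s$ shows that large residuals arise from a small volume of states and commands. The closed loop might still concentrate on that small volume. A second score limits this concentration.

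**Definition 2** (Spread score). A score $w$ is a *spread score* if, for every smooth $\zeta$, every $(x,v)$, every $K\in[0,\infty)$, and every Borel set $A\subset\mathbb R^n$,

$$P_{x,v}[x(h)\in A,\ w\le K]\le K\operatorname{vol}(A). \tag{6}$$

The constant $\infty$ is a spread score. We now construct a useful one for the rule (3). In this subsection, time is rescaled so that $h=1$. Put $u_0=g(x(0),v)$ and $\theta_0(t)=t$, and let $\mathcal F_t$ be the filtration of $\theta$. Define

$$L_0=F(x,u_0+a\sin\theta)\cdot\nabla_x+\tfrac12\Delta_\theta,\qquad L_i=\partial/\partial\theta_i\quad(1\le i\le m).$$

For a word $\pi=i_1\cdots i_l$ over $\{0,\dots,m\}$, let $Y_\pi(t)\in\mathbb R^n$ be the value of $L_{i_1}\cdots L_{i_l}x$ at $(x(t),\theta(t))$. Itô's formula gives

$$Y_\emptyset=x,\qquad dY_\pi=\sum_{i=0}^mY_{i\pi}\,d\theta_i. \tag{7}$$

Although $L_0$ is unknown, the record determines every $Y_\pi$, by induction on the length of $\pi$. For $i\ge1$, the process $Y_{i\pi}$ is the time derivative of the covariation $\langle Y_\pi,\theta_i\rangle$. The process $Y_{0\pi}$ is then the time derivative of $Y_\pi-\sum_{i\ge1}\int Y_{i\pi}d\theta_i$. These integrals and covariations are almost surely given by Borel maps of the paths that do not depend on their law [17]. On the null set where the reconstruction fails, we set the score to $\infty$.

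Fix an integer $r\ge1$, and put

$$q=2r(n+1)+2,\qquad c_r=2^{r(n+1)}(m+1)^q,\qquad\tau_k=1-2^{-k}.$$

We form a forecast $\Xi_k$ of $x(1)$ as follows. Solve the triangular system (7) for $|\pi|<q$ on $[\tau_k,1]$, starting from the values $Y_\pi(\tau_k)$, with all components of length $q$ replaced by zero. Let $\Xi_k$ be the empty-word component at time $1$. This is an Itô–Taylor polynomial. Its conditional law given $\mathcal F_{\tau_k}$ is a known function of the observed vectors $Y_\pi(\tau_k)$.

Let $\varphi_k$ be the density of $\mathcal N(0,4^{-rk}I_n)$, and let $\psi_k=\varphi_{k+1}-\varphi_k$. Using that conditional law, define

$$e_k=\sup_{y\in\mathbb R^n}\mathbb E[\psi_k(y-\Xi_k)\mid\mathcal F_{\tau_k}],\qquad\Lambda=\sup_{t\le1}\max_{|\pi|=q}\|Y_\pi(t)\|.$$

We have $e_k\ge0$, since the expectation tends to zero as $\|y\|\to\infty$. Finally, set

$$w_r=3\max\Big\{1,\ \sum_{k\ge0}e_k,\ c_r\Lambda\Big\},\qquad w=\inf_{r\ge1}2^rw_r. \tag{8}$$

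**Lemma 3.** *The function $w$ of (8) is a spread score for the rule (3).*

*Proof.* We first prove (6) for $w_r$. We may assume $K\ge3$, since otherwise the event is empty.

*Stopping.* Let $\sigma$ be the first time at which the solution escapes or $\max_{|\pi|=q}\|Y_\pi\|$ exceeds $K/(3c_r)$. For $|\pi|=q$, let $\tilde Y_\pi$ equal $Y_\pi$ before $\sigma$ and zero from $\sigma$ on. For $|\pi|<q$, define $\tilde Y_\pi$ on $[0,1]$ by the differential equations in (7), with initial values $Y_\pi(0)$. Then $\tilde Y=Y$ before $\sigma$.

Put $\tilde x=\tilde Y_\emptyset(1)$, and construct $\tilde\Xi_k$ and $\tilde e_k$ from $\tilde Y$ as above. The events

$$G_k=\Big\{\sum_{i\le k}\tilde e_i\le K/3\Big\}\in\mathcal F_{\tau_k}$$

decrease with $k$. Let $G_{-1}$ be the whole space. On $\{w_r\le K\}$ we have $\sigma\ge1$, so $\tilde x=x(1)$ and every $G_k$ occurs.

*Forecast error.* The difference $\tilde x-\tilde\Xi_k$ is a sum of $(m+1)^q$ iterated integrals of depth $q$ over $[\tau_k,1]$. Their innermost integrands are bounded by $K/(3c_r)$. Each integration, in $dt$ or in $d\theta_i$, multiplies the supremum over time of the $L^2$ norm by at most $2^{-k/2}$. Hence

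$$\mathbb E\|\tilde x-\tilde\Xi_k\|\le(m+1)^q\frac K{3c_r}2^{-kq/2}=\frac K3\,2^{-r(n+1)(k+1)-k}.$$

The Lipschitz constant of $\varphi_k$ is $(2\pi)^{-n/2}e^{-1/2}2^{r(n+1)k}\le\frac142^{r(n+1)k}$. That of $\psi_k$ is therefore at most $\frac122^{r(n+1)(k+1)}$. For every $y$, we obtain

$$\mathbb E|\psi_k(y-\tilde x)-\psi_k(y-\tilde\Xi_k)|\le\frac K3\,2^{-k-1}. \tag{9}$$

*Telescoping.* Since $\varphi_k\ge0$, $G_k\subset G_{k-1}$, and $G_k\in\mathcal F_{\tau_k}$, inequality (9) gives

$$\mathbb E[\varphi_{k+1}(y-\tilde x)1_{G_k}]\le\mathbb E[\varphi_k(y-\tilde x)1_{G_{k-1}}]+\mathbb E[\tilde e_k1_{G_k}]+\frac K3\,2^{-k-1}.$$

We have $\varphi_0\le1\le K/3$, and $\sum_k\tilde e_k1_{G_k}\le K/3$ on every path. Summing shows that the left side is at most $K$ for all $k$ and $y$.

It follows that the measure $A\mapsto P_{x,v}[x(1)\in A,\ w_r\le K]$, convolved with $\varphi_{k+1}$, has density at most $K$. These convolutions converge weakly to the measure itself. This proves (6) for $w_r$.

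*Combining the orders.* For $K'>K$, the event $\{w\le K\}$ lies in $\bigcup_r\{w_r\le2^{-r}K'\}$. The left side of (6) is thus at most $K'\operatorname{vol}(A)$. Let $K'\downarrow K$. ∎

Lemma 3 uses only the smoothness of $\zeta$. The next assumption is needed only to show that the score is informative. The user does not have to verify it or know any constant in it.

**Assumption 1.** For a given set $\mathcal X\subset\mathbb R^n$, there is a compact set $\mathcal K\subset\mathbb R^n\times\mathbb R^m$ on which the rank condition holds. Every window of (3) started in $\mathcal X\times\mathcal V$ almost surely has $(x(t),u(t))\in\mathcal K$ for all $t\in[0,h]$.

**Lemma 4.** *Under Assumption 1, there is $\bar w<\infty$ such that $P_{x,v}[w\le\bar w]=1$ for all $(x,v)\in\mathcal X\times\mathcal V$.*

*Proof.* Multiply $F$ by a smooth compactly supported function equal to one near $\mathcal K$. This changes neither the windows nor the processes $Y_\pi$. The pair $(x,\theta)$ is then a diffusion as in Fact 1, with

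$$V_0=(F(x,u_0+a\sin\theta),0),\qquad V_i=\partial/\partial\theta_i.$$

*Brackets.* Fix $(x,\theta,u_0)$ such that $(x,u)\in\mathcal K$, where $u=u_0+a\sin\theta$. Bracketing $V_0$ repeatedly with the $V_i$ gives the fields $(G^\ell,0)$, where $G^\ell=\partial_\theta^\ell[F(\cdot,u_0+a\sin\theta)]$. Brackets among these fields are computed in $x$ with $\theta$ frozen.

At any point, the increment of the scalar sine function vanishes to exact order $p\in\{1,2\}$. For a smooth function $H$ of one variable and $i\geq1$, the derivative of order $pi$ of $H(u_0+a\sin\theta)$ is therefore a nonzero multiple of $H^{(i)}$ plus a combination of $H',\dots,H^{(i-1)}$. We invert this triangular relation in each input coordinate. At the frozen $\theta$, each field $F^\ell$ with $\ell\ne0$ is then a combination of fields $G^{\ell'}$ with $\ell'\ne0$, with coefficients independent of $x$. Also $F^0=G^0$.

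By the rank condition, the brackets span $\mathbb R^n\times\{0\}$. The $V_i$ span the remaining directions. The triples $(x,\theta,u_0)$ under consideration form a compact set modulo the periods of $\theta$. Hence the hypothesis of Fact 1 holds at all of them with the same $l$ and $c$.

*Summability.* Apply Fact 1 at time $\tau_k$, using the Markov property, with $p=n+2$ and frequencies in the $x$ directions. By Fourier inversion, the law of $x(1)$ given $\mathcal F_{\tau_k}$ has a density with Lipschitz constant at most $C'2^{k\eta}$. Convolution with $\varphi_k$ or $\varphi_{k+1}$ changes this density by at most $\sqrt n\,C'2^{k(\eta-r)}$. Choose an integer $r\ge\eta+1$. Then

$$\sup_y|\mathbb E[\psi_k(y-x(1))\mid\mathcal F_{\tau_k}]|\le2\sqrt n\,C'2^{-k}.$$

For this $r$, compactness gives a deterministic bound $\Lambda\le\bar\Lambda$. The argument for (9), conditioned on $\mathcal F_{\tau_k}$, shows that replacing $x(1)$ by $\Xi_k$ costs at most $c_r\bar\Lambda2^{-k-1}$. Thus $\sum_ke_k\le4\sqrt n\,C'+c_r\bar\Lambda$, and $w\le2^rw_r$ is uniformly bounded. ∎

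## IV. Conformal Contraction beyond the Calibrated References

### A. Statistical Exponential Boundedness

Fix any window rule, a score $s$, and a spread score $w$. The dataset $\mathcal D$ consists of $N$ independent records, each started from a pair $(x,v)$ drawn from a law $\mu$. Fix $1\le j\le N$. Let $\hat s$ and $\hat w$ be the $j$-th largest values of the two scores. Let $p_s$ and $p_w$ be the corresponding exceedance probabilities of Lemma 2.

Fix also a closed set $\mathcal X\subset\mathbb R^n$, a finite measure $\nu$ on $\mathcal V$, and constants $\kappa_0,\kappa>0$ such that $\operatorname{vol}|_{\mathcal X}\otimes\nu\le\kappa\mu$.

A *run* consists of $J$ consecutive windows, so that $T=Jh$. Its metric, contracting feedback, and reference may depend on $\mathcal D$. The reference input may also be selected causally during the run. For a margin $\varepsilon\ge0$, define

$$\beta(t)=d(x(0),\bar x(0))e^{-\lambda t}+\frac{\sqrt{\overline m}\,(\hat s+\varepsilon)}\lambda(1-e^{-\lambda t}),\qquad\Omega(t)=\{y:d(y,\bar x(t))\le\beta(t)\}.$$

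**Definition 3** (Admissible run). A run is *admissible* if the following conditions hold given $\mathcal D$.

- **(A1)** The law of $(x_0,v_0)$ is at most $\kappa_0\mu$. For $1\le k<J$, the law of $v_k$ given the past is at most $\nu$.
- **(A2)** If window $k$ has score $s_k\le\hat s$, then $\|R(t)\|\le\hat s+\varepsilon$ for almost every $t$ in that window such that $x([0,t])\subset\mathcal X$.
- **(A3)** $\Omega(t)\subset\operatorname{int}\mathcal X$ for all $t\in[0,T]$.

Put $\Gamma_0=0$, $\Gamma_1=\kappa_0$, and $\Gamma_k=\kappa_0+(k-1)\kappa\hat w$ for $k\ge2$.

**Theorem 1.** *Let $\zeta$ be any smooth function. Whenever $\hat s$ and $\Gamma_J$ are finite, every admissible run satisfies*

$$\Pr\big[d(x(t),\bar x(t))\le\beta(t)\ \ \forall t\in[0,T]\ \big|\ \mathcal D\big]\ge1-\Gamma_Jp_s-\Gamma_{J-1}p_w. \tag{10}$$

*This has two consequences.*

*(a) Fix $J$ and $\alpha\in(0,1)$. Suppose that an admissible run is launched only if*

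$$\hat s<\infty\quad\text{and}\quad(\Gamma_J+\Gamma_{J-1})\,j\le\alpha(N+1). \tag{11}$$

*Then the probability that a run is launched and violates the tracking bound is at most $\alpha$.*

*(b) Let $j=1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D$, the right side of (10) is at least $1-2\Gamma_J\ln(2/\delta)/N$, simultaneously for all $J$ and all runs to which (10) applies.*

*Proof.* Condition on $\mathcal D$. In this proof, $s_k$ and $w_k$ denote the scores of window $k$.

Suppose that $s_0,\dots,s_k\le\hat s$. Then the solution exists on $[0,t_{k+1}]$. Let $t^*$ be the first exit time from $\operatorname{int}\mathcal X$, capped at $t_{k+1}$. By (A2) and Lemma 1, $x(t)\in\Omega(t)$ on $[0,t^*]$. By (A3), $x(t^*)\in\operatorname{int}\mathcal X$, so $t^*=t_{k+1}$. The tracking bound therefore holds through window $k$.

Let $E_k$ be the event that $s_i\le\hat s$ and $w_i\le\hat w$ for all $i<k$. On $E_k$ we have $x_k\in\mathcal X$. For $1\le k<J$, apply (6) to window $k-1$, conditionally on its past and its command. This gives

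$$\Pr[E_k,\ x_k\in A]\le\hat w\operatorname{vol}(A\cap\mathcal X).$$

The constant does not grow with $k$.

Put $\phi(x,v)=P_{x,v}[s>\hat s]$, so that $\int\phi\,d\mu=p_s$. By (A1), for $1\le k<J$,

$$\Pr[E_k,\ s_k>\hat s]\le\hat w\int_{\mathcal X}\int_{\mathcal V}\phi(x,v)\,\nu(dv)\,dx\le\kappa\hat w\,p_s.$$

For $k=0$, the bound is $\kappa_0p_s$. The same argument bounds $\Pr[E_k,\ w_k>\hat w]$, with $p_w$ in place of $p_s$.

A violation implies either $E_k\cap\{s_k>\hat s\}$ for some $k\le J-1$, or $E_k\cap\{w_k>\hat w\}$ for some $k\le J-2$. Summing over $k$ proves (10).

For (a), we may assume that some value of $\hat w$ satisfies the inequality in (11). Let $\Gamma_J^*$ and $\Gamma_{J-1}^*$ be the values at the largest such $\hat w\in[0,\infty]$. They are finite and deterministic. By (10) and Lemma 2, the probability in question is at most

$$\Gamma_J^*\,\mathbb Ep_s+\Gamma_{J-1}^*\,\mathbb Ep_w\le(\Gamma_J^*+\Gamma_{J-1}^*)\frac j{N+1}\le\alpha.$$

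For (b), Lemma 2 gives $p_s,p_w\le\ln(2/\delta)/N$ with probability at least $1-\delta$. This event does not involve $J$ or the run. ∎

**Remark 1.** For i.i.d. data, [1, Thm. 1] is the case $J=1$. Let the command be the whole reference, and take the controller and score of [1]. Set $w\equiv\infty$, $\mathcal X=\mathbb R^n$, $\nu=0$, $\kappa_0=1$, $\varepsilon=0$, and $j=\lfloor\alpha(N+1)\rfloor$. The inequality in (11) then holds, $\hat s$ is the quantile of [1], and $\beta$ is its IEB bound.

### B. Statistically Robust Planning with Arbitrary References

We now use the controller (3), (5) and the scores (4), (8). Let $\mathcal X$ be compact with nonempty interior, and let $\mu$ be uniform on $\mathcal X\times\mathcal V$. The calibration then involves no reference, metric, or horizon.

Suppose that, given $\mathcal D$, the initial state has density at most a known constant $\rho$. Put

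$$\kappa=\frac{\operatorname{vol}(\mathcal X)\operatorname{vol}(\mathcal V)}{(2a)^m},\qquad\kappa_0=\rho\kappa,\qquad b=\max_{\mathcal X\times\mathcal V}\|f(x)+B(x)v\|,\qquad\bar B=\max_{\mathcal X}\|B\|.$$

Choose the margin so that

$$\varepsilon\ge\bar B\Big(a\sqrt m+\sup\|\operatorname{sat}u_c(x,t_k)-u_c(y,t)\|\Big). \tag{12}$$

The supremum is over $k<J$, $t\in[t_k,t_{k+1})$, and $x,y\in\mathcal X$ with $\|x-y\|\le(b+\hat s)h$. It involves only known functions. For example, suppose that on each $\mathcal X\times[t_k,t_{k+1})$ the feedback $u_c$ takes values in $\mathcal U$ and is $L$-Lipschitz. Then $\varepsilon=\bar B(a\sqrt m+L(1+b+\hat s)h)$ is sufficient.

**Theorem 2.** *Consider the setting of this subsection.*

*(a) For every smooth $\zeta$, every run that satisfies (A3) is admissible. Thus Theorem 1 applies to every reference whose tube lies in $\operatorname{int}\mathcal X$, however it was chosen from the data.*

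*(b) Under Assumption 1, the test (11) passes almost surely as soon as*

$$N+1\ge\frac{2j\kappa\max\{\rho,\bar w\}}h\cdot\frac T\alpha.$$

*The constant $\bar w$ does not depend on $T$, $\alpha$, $N$, or the reference. Moreover, $\hat s$ is bounded by a constant independent of these quantities.*

*Proof.* (a) Take $\nu=(2a)^{-m}\operatorname{vol}|_{\mathcal V}$, so that $\operatorname{vol}|_{\mathcal X}\otimes\nu=\kappa\mu$. Because of $\xi_k$, the law of each $v_k$ given the past is at most $\nu$. Since $x_0\in\mathcal X$ has density at most $\rho$, (A1) follows.

If $s_k\le\hat s$ and the state has remained in $\mathcal X$, then $\|\dot x\|\le b+\hat s$ in window $k$. Hence $\|x(t)-x_k\|\le(b+\hat s)h$. Write

$$R(t)=\big(\dot x-f(x)-B(x)v_k\big)+B(x)\big(v_k-u_c(x,t)\big).$$

The first term has norm at most $\hat s$ by (4). The second has norm at most $\varepsilon$ by (5) and (12). This proves (A2).

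(b) The score (4) is at most the maximum of $\|\zeta(x,u)+B(x)(u-v)\|$ over the compact set $\mathcal K\times\mathcal V$. Lemma 4 gives $\hat w\le\bar w$. Hence $\Gamma_J+\Gamma_{J-1}\le2J\kappa\max\{\rho,\bar w\}$, which yields (11). ∎

**Corollary 1.** *In the same setting, fix $T$ and $\alpha$, and let $\mathcal S(t)$ be state constraints. Suppose that a planner is used only when (11) holds, and that it returns only references with $\Omega(t)\subset\mathcal S(t)\cap\operatorname{int}\mathcal X$ on $[0,T]$. Then, for every smooth $\zeta$, the probability that a plan is executed and violates a state constraint is at most $\alpha$.*

*Proof.* Combine Theorem 2(a) with Theorem 1(a). ∎

In particular, constraint tightening does not require the second calibration proposed in [1, Remark 1].

## V. Examples

### A. An Underactuated 3D System

In the first example of [1], the true plant has $\dot x_1=x_3-\tilde\theta_1x_1$, and its two constant input columns span the second and third coordinate directions. The bracket of $\partial/\partial x_3$ with $F^0$ has first component $\pm1$. The rank condition therefore holds everywhere, for all values of the unknown parameters. If $g$ is bounded on the compact set $\mathcal X\times\mathcal V$ and $h$ is small enough, all windows stay in a compact set, and Theorem 2(b) applies.

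### B. Lower Bounds for a 3D Integrator

Let $n=m=3$, $f=0$, $B=M=I$, $\lambda=1$, $\hat\zeta=0$, and $g(x,v)=v$. Take $\mathcal U=[-6,6]^3$ and $a,h\in(0,1/10]$. Let $x(0)$ be uniform on $[-1,1]^3$, independently of the data. The references are the constants $\bar x=(c,0)$ with $c\in[-1,1]^2$. The controller of [1] is then $u=u_c=\bar x-x$.

A *tester* performs $N$ experiments of duration $h$, with any initial states and any causal inputs in $[-7,7]^3$. It may be adaptive and randomized. Along each experiment it observes the state, $\zeta$, and all derivatives of $\zeta$. It then accepts or rejects.

The tester is *sound* for a controller if, for every smooth $\zeta$ and each of the references,

$$\Pr\Big[\text{accept and }\sup_{t\le T}\|x(t)-\bar x\|>3\Big]\le\alpha.$$

It is *useful* if it accepts with probability at least $1/2$ when $\zeta=0$.

Theorem 2 gives a sound and useful tester for the dithered controller with $N=O(T/\alpha)$. Take $\mathcal X=[-5,5]^3$, $j=1$, and $\varepsilon=2$, and accept when (11) holds and $\hat s\le1$. On acceptance, (12) holds and $\beta\le3$, so (A3) holds too. When $\zeta=0$, Assumption 1 holds and $\hat s\le a\sqrt3<1$.

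**Theorem 3.** *There are $c_0,\alpha_0>0$, depending only on $a$ and $h$, with the following property. For $T=Jh\ge3$ and $\alpha\le\alpha_0$, every sound and useful tester needs*

*(a) $N\ge c_0e^T$ for the controller $u=u_c$ of [1];*

*(b) $N\ge c_0T/\alpha$ for the controller (3), (5), even if soundness is required only for $\bar x=0$.*

*Proof.* Write $y=(x_1,x_2)$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to one on the disc of radius $1/2$, and zero outside the unit disc. For $c\in\mathbb R^2$, $r\in(0,1]$, and a large constant $H$, consider

$$\zeta_c(x)=\big(0,\ 0,\ H\chi((y-c)/r)\big).$$

Run the tester with $\zeta=0$, and let $D$ be the closed $r$-neighborhood of the planar paths of its experiments. The $r$-neighborhood of a curve of length $l$ has area at most $2rl+\pi r^2$. Hence $\operatorname{vol}(D)\le CNr$, where $C$ denotes a sufficiently large constant depending only on $a$ and $h$. If $c\notin D$, then with the same random seed the tester makes the same observations and the same decision under $\zeta_c$.

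(a) Take the reference $(c,0)$ and $r=6e^{1-T}\le1$. We have $\|y(t)-c\|\le3e^{-t}$, so $\dot x_3=-x_3+H$ on $[T-1,T]$. Since $x_3\ge-1$ throughout, a large $H$ gives $x_3(T)>3$. Averaging the soundness inequality over $c\in[-1,1]^2$ gives $\alpha\ge\frac12(1-CNr/4)$. For $\alpha\le1/4$, this yields $N\ge2/(Cr)$.

(b) Take $\bar x=0$. The planar path does not depend on $\zeta_c$ or on the experiments. It stays in $[-1,1]^2$ and has speed at most $3$. Let $U_k$ be the open $r/4$-neighborhood of its part in window $k$. Then $U_k\subset[-2,2]^2$ and $\operatorname{vol}(U_k)\le Cr$.

Let $U$ be the union of the $U_k$ over the odd $k\le J-2$. There are $J'\ge J/4$ such indices. If $c\in U$, the path stays within $r/2$ of $c$ for a time $\min\{h,r/12\}$ before $T$. During this time $\dot x_3\ge H-7$. For large $H$, the coordinate $x_3$ rises by more than $6$, and the run fails.

We now bound the area of $U\setminus D$ from below. Let $\mathcal H_k$ be the history at $t_k$, before $\xi_k$ is drawn. Given $\mathcal H_k$, the increment $y_{k+1}-y_k$ has density at most $(2ah)^{-2}$. Its norm therefore exceeds $ah/2$ with probability at least $1/2$. Slicing perpendicular to this increment gives $\operatorname{vol}(U_k)\ge\frac r2\|y_{k+1}-y_k\|$. Thus

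$$\mathbb E\operatorname{vol}(U_k)\ge c_1r,\qquad c_1=ah/8.$$

Given $\mathcal H_{k-1}$, the pair formed by $y_k$ and the planar part of $v_k$ has density at most $(2ah)^{-2}(2a)^{-2}$, and that planar part lies in $[-2,2]^2$. For a fixed command and dither, the path in window $k$ is a fixed curve of length at most $3h$ translated by $y_k$. Consequently,

$$\Pr[c\in U_k\mid\mathcal H_{k-1}]\le Cr\qquad\text{for every }c.$$

For $l\le k-2$, the set $U_l$ is determined by $\mathcal H_{k-1}$. Integrating the last inequality over $U_l$ and over $D$ gives

$$\mathbb E\operatorname{vol}(U_k\cap U_l)\le C^2r^2,\qquad\mathbb E[\operatorname{vol}(U_k\cap D)\mid\text{experiments}]\le C^2Nr^2.$$

By the Bonferroni inequality,

$$\mathbb E[\operatorname{vol}(U\setminus D)\mid\text{experiments}]\ge J'r\big(c_1-C^2r(J'+N)\big).$$

Choose $r=c_1/(2C^2(J'+N))$, and average the soundness inequality over $c\in[-2,2]^2$. We obtain

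$$\alpha\ge\frac12\cdot\frac1{16}\cdot\frac{c_1J'r}2=c_2\frac{J'}{J'+N},\qquad c_2=\frac{c_1^2}{128C^2}.$$

For $\alpha\le c_2/2$, it follows that $N\ge c_2J'/(2\alpha)\ge c_2T/(8h\alpha)$. ∎

In this example, certifying all references with the dithered controller costs only a constant factor more than certifying one. Any fixed small dither lowers the cost from at least exponential to linear in the horizon.

## VI. Conclusion

Calibrating the spread of the state together with the model residual extends conformal contraction, for a sampled and dithered controller, to data-dependent references and to horizons far longer than the rollouts. The certificate is valid for every smooth uncertainty. Under Assumption 1 it needs $O(T/\alpha)$ rollouts, and this order cannot be improved in general for this controller.

The result concerns what the data can certify in principle. The spread score involves iterated covariations and an infinite series, so it relies on exact continuous-time records much more heavily than the score of [1]. Its constants are large and have not been optimized. The quantile $\hat s$ refers to the whole operating region, and it can exceed the quantile of [1] for a narrow distribution of references. Finding spread scores with moderate constants is the main step toward practical use. Theorem 1 applies unchanged to any such score.

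## References

[1] S. Wei, M. Ornik, and H. Tsukamoto, "Conformal contraction for robust nonlinear control with distribution-free uncertainty quantification," arXiv:2507.13613, 2025.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] S. Singh, A. Majumdar, J.-J. Slotine, and M. Pavone, "Robust online motion planning via contraction theory and convex optimization," *ICRA*, 2017.

[5] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[6] V. Vovk, "Conditional validity of inductive conformal predictors," *ACML*, 2012.

[7] G. Chou, N. Ozay, and D. Berenson, "Model error propagation via learned contraction metrics for safe feedback motion planning of unknown systems," arXiv:2104.08695, 2021.

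[8] R. A. D'Silva and H. Tsukamoto, "Statistical contraction for chance-constrained trajectory optimization of non-Gaussian stochastic systems," arXiv:2603.07092, 2026.

[9] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, "Robust conformal CBF and CLF controllers via iterative policy updates," arXiv:2606.15366, 2026.

[10] D. M. Cherenson and D. Panagou, "Staggered integral online conformal prediction for safe dynamics adaptation with multi-step coverage guarantees," arXiv:2604.06058, 2026.

[11] M. Nazeri, S. Soudjani, and A. Abate, "Data-driven reachability with closed-loop PAC guarantees," arXiv:2612.35190, 2026.

[12] A. Block, M. Simchowitz, and R. Tedrake, "Smoothed online learning for prediction in piecewise affine systems," *NeurIPS*, 2023.

[13] N. Fournier and J. Printems, "Absolute continuity for some one-dimensional processes," *Bernoulli*, vol. 16, 2010.

[14] V. Bally and L. Caramellino, "Regularity of probability laws by using an interpolation method," arXiv:1211.0052, 2012.

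[15] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, 1972.

[16] S. Kusuoka and D. Stroock, "Applications of the Malliavin calculus, Part II," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 32, 1985.

[17] R. L. Karandikar, "On pathwise stochastic integration," *Stochastic Process. Appl.*, vol. 57, 1995.
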